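\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\newcommand{\mem}{\mathsf m}
\newcommand{\nat}{\mathsf{nat}}
\newcommand{\out}{\operatorname{out}}
\newcommand{\inn}{\operatorname{in}}

\title{The Memory Complexity of Controlling\\ Partially Observed Linear Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
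We determine how much memory is needed to control a linear dynamical system with low regret. Spectral methods compete with controllers of real spectrum and stability margin $\gamma$ while learning only $\mathrm{polylog}(T/\gamma)$ parameters. We prove that no such compression exists for complex eigenvalues. An algorithm with regret $f(d)\,\mathrm{poly}(1/\gamma)\,T^{1-\delta}$ against controllers of order $d$, for all $d$, needs $\gamma^{-1+o(1)}$ bits, even with unlimited computation and an oblivious adversary. For an arbitrary set of allowed eigenvalues, the memory requirement is the hyperbolic covering number of that set, up to factors $\gamma^{o(1)}$ and $\mathrm{polylog}(T)$. The main step is an unconditional, nearly linear memory lower bound for noiseless online linear regression with constant sparsity, valid over any polynomial horizon.
\end{abstract}

\section{Introduction}

A feedback controller is usually a small machine. It holds a few numbers, updates them when a measurement arrives, and reads its action off the result. Online control seeks an algorithm that does as well as the best such machine without knowing the disturbances or the costs in advance. This paper asks how large that algorithm has to be.

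We study a known, partially observed linear dynamical system (LDS)
\begin{equation}\label{eq:lds}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t,\qquad x_0=0 .
\end{equation}
In round $t=0,\dots,T-1$ the learner sees $y_t$ and chooses $u_t$. It then receives a convex function $c_t$ and pays $c_t(y_t,u_t)$. An adversary chooses the costs and the bounded disturbances $w_t$. This is the problem of online nonstochastic control \cite{HS}.

\paragraph{Regret Minimization with Bounded Memory.}
The learner is compared with a class $\Pi$ of linear dynamical controllers (LDCs):
\[
\mathrm{Regret}_T(\Pi)=\sum_{t<T}c_t(y_t,u_t)-\inf_{\pi\in\Pi}\sum_{t<T}c_t(y^\pi_t,u^\pi_t),
\]
where $(y_t^\pi,u_t^\pi)$ is the trajectory of $\pi$ under the same disturbances. An LDC of order $d$ has a $d$-dimensional internal state. If its closed loop decays at rate $1-\gamma$, it can be stored and run in $\mathrm{poly}(d,\log(T/\gamma))$ bits. The standard learner, the Gradient Response Controller (GRC) \cite{SSH}, is exponentially larger. It attains regret $\mathrm{poly}(1/\gamma)\sqrt T$ by learning one coefficient for each of about $1/\gamma$ lags.

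\paragraph{Marginal Stability and the Shape of the Spectrum.}
Brahmbhatt, Buzaglo, Druchyna and Hazan \cite{DSC} showed that $\mathrm{polylog}(T/\gamma)$ learned parameters suffice when the relevant eigenvalues are real and positive. Their algorithm, Double Spectral Control (DSC), has regret $\tilde O(\gamma^{-11}\sqrt T)$. They name the extension to complex eigenvalues, which describe every oscillatory response, as a direction for further work.

A dimension count shows that no small fixed basis of filters covers all frequencies. This does not settle the question, because a learner can choose its filters as it goes. It could search for the few frequencies that matter, sketch its gradients, or train a nonlinear recurrent model. There is also a precedent for optimism: against an oblivious adversary, polylogarithmic memory suffices to compete with the best of $N$ experts \cite{PR}. We show that in control all such approaches fail.

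\subsection{Our Contributions}

\paragraph{Complex eigenvalues require memory $\gamma^{-1+o(1)}$.}
For every $\varepsilon>0$ and $\beta\ge3$ there is a constant order $d$ such that every algorithm with $\gamma^{-1+\varepsilon}$ bits of memory has
\[
\E\,\mathrm{Regret}_T\ \ge\ \gamma^{13}\,T\qquad\text{for }\gamma^{-3}\le T\le\gamma^{-\beta}
\]
against diagonalizable LDCs of order $d$, once $\gamma$ is small. The exponent $13$ does not depend on $\beta$, so every bound of the form $f(d)\,\mathrm{poly}(1/\gamma)\,T^{1-\delta}$ is excluded. The bound persists if a long window of past observations is stored for free. It therefore limits the learned parameters of methods such as DSC.

\paragraph{A characterization for every spectrum.}
Suppose that the closed-loop eigenvalues lie in a set $\Lambda$, and let $\cN(\Lambda)$ be its covering number by discs of constant hyperbolic size. A bank of recursive filters attains regret $\tilde O(\gamma^{-8}\sqrt T)$ with $O(\cN(\Lambda)\log^2(T/\gamma))$ bits in total. The lower bound above holds with $\gamma^\varepsilon\cN(\Lambda)$ bits. Thus a fixed filter bank with a learned linear readout uses essentially the least memory of any algorithm.

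\paragraph{Sparsity does not save memory in online regression.}
The lower bound comes from a result of independent interest. With $N^{1-\varepsilon}$ bits, no algorithm can learn a linear function of a constant number of the $N$ features to inverse-polynomial accuracy in $N^\beta$ rounds. This holds for noiseless labels and an oblivious sequence. Gradient descent solves the same problem with $\tilde O(N)$ bits.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
\textbf{Method}&\textbf{Spectrum}&\textbf{Regret}&\textbf{Memory}\\
\midrule
GRC \cite{SSH}&any&$\tilde O(\mathrm{poly}(1/\gamma)\sqrt T)$&$\tilde O(1/\gamma)$\\
DSC \cite{DSC}&real, positive&$\tilde O(\gamma^{-11}\sqrt T)$&$\tilde O(1)$, plus a window of length $\tilde O(1/\gamma)$\\
\textbf{Algorithm \ref{alg}}&$\Lambda$&$\tilde O(\gamma^{-8}\sqrt T)$&$\tilde O(\cN(\Lambda))$\\
\textbf{Any algorithm}&$\Lambda$&at least $\gamma^{13}T$&$\gamma^\varepsilon\cN(\Lambda)$, plus a window of length $\gamma^{-2}$\\
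\bottomrule
\end{tabular}
\caption{Memory and regret under partial observation. The last two rows are Theorem~\ref{thm:main}. The last row holds for polynomial horizons and comparators of sufficiently large constant order.}
\end{table}

\subsection{Related Work}

\paragraph{Online Control.}
Disturbance-based convex parameterizations give $\sqrt T$ regret under full observation \cite{ABHKS} and under partial observation \cite{SSH}. Xu \cite{Xu} recently obtained $O(\sqrt{T\log T})$ regret against all responses of bounded $\ell_1$ norm, storing $O(T)$ coefficients. We know of no earlier memory lower bound that applies to arbitrary online control algorithms.

\paragraph{Spectral Filtering.}
Spectral filters were introduced for prediction \cite{HSZ} and brought to online control in \cite{OSC,DSC}; see \cite{Chang} for a distributed version. For prediction, \cite{MH} treats a class of asymmetric systems, \cite{SpectraLDS} converts spectral filters into recurrences, and \cite{RAH} studies memory-efficient learning of general systems. Our upper bound combines familiar ingredients: cascades of first-order filters \cite{HVW} and the gradient method of \cite{ABHKS,SSH}. Its purpose is to show that the lower bound is tight.

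\paragraph{Memory in Online Learning.}
Memory-bounded prediction with experts was studied in \cite{SWXZ,PZ,PR}. Peng and Rubinstein \cite{PR} obtain regret $\tilde O(\sqrt{NT})$ in polylogarithmic space against an oblivious adversary. They also show that roughly $\sqrt N$ bits are needed against an adaptive one. Our lower bound does not use adaptivity. It shows that a fixed polynomial dependence on $N$ cannot be retained when one expert is replaced by a linear combination of constantly many.

\paragraph{Memory--Sample Tradeoffs.}
For independent samples, and under distributional assumptions, sparse regression can be solved with little memory and polynomially many samples \cite{SD,SVW}. The lower bounds of \cite{SD,SSV} for regression and of \cite{MSSV} for convex optimization give at most a fixed polynomial slowdown. Superpolynomial slowdowns are known for parities \cite{Raz} and sparse parities \cite{KRT}. Our problem is convex, and its solution has a description of logarithmic length.

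\paragraph{Techniques.}
We use a one-sided form of the density-restoring partition \cite{GPW}, also known as spread approximation \cite{KZ}. Its application to search problems was suggested by \cite{GGJL}. Planting an extra solution among existing ones goes back to \cite{RW}. We also use the $\ell_1$ inequality for expanders \cite{BGIKS}, the area argument for erasure channels \cite{AKB}, and the Plancherel formula for the Radon transform \cite{Nat}. We prove the versions that we need.

\subsection{Paper Structure}
\begin{itemize}[label=--]
\item Section~\ref{sec:method} gives the algorithm and the idea of the lower bound.
\item Section~\ref{sec:prelim} defines the comparator class and the memory model.
\item Section~\ref{sec:analysis} states the main theorem and derives it from four ingredients.
\item Appendix~\ref{app:approx} proves the approximation and interpolation lemmas.
\item Appendix~\ref{app:learn} analyzes the algorithm.
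\item Appendix~\ref{app:lower} proves the lower bound for sparse regression.
\end{itemize}

\section{Our Method}\label{sec:method}

Two poles produce similar responses when their distance is small compared with their distance to the unit circle. We count poles at this resolution.

\begin{definition}[Covering number]
A \emph{spectrum of margin $\gamma\in(0,1/2]$} is a set $\Lambda\subseteq\{\lambda\in\mathbb C:|\lambda|\le1-\gamma\}$ that contains $0$ and is closed under conjugation. Its covering number $\cN(\Lambda)$ is the least number of discs
\[
\{\lambda:\ |\lambda-\mu|\le(1-|\mu|)/2\},\qquad \mu\in\Lambda,
\]
that cover $\Lambda$.
\end{definition}

The interval $[0,1-\gamma]$ has covering number $\Theta(\log(1/\gamma))$. The sector $|\arg\lambda|\le\varphi$ has $\Theta(\log(1/\gamma)+\varphi/\gamma)$, and the whole disc has $\Theta(1/\gamma)$.

\subsection{Algorithm Overview}

As in \cite{SSH,DSC}, the algorithm works with the \emph{natural observation} $y^\nat_t$, the output of \eqref{eq:lds} under zero controls. For each center $\mu$ of a minimal cover, it passes this signal through $q=\lceil10\log_2(T/\gamma)\rceil$ first-order filters:
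\begin{equation}\label{eq:filters}
\phi^{\mu,0}_t=y^\nat_t,\qquad
\phi^{\mu,i}_{t+1}=\mu\,\phi^{\mu,i}_t+(1-|\mu|)\,\phi^{\mu,i-1}_t\quad(1\le i\le q).
\end{equation}
The vector $\Phi_t\in\R^{F}$, with $F=2q\cN(\Lambda)\dim y$, lists the real and imaginary parts of all $\phi_t^{\mu,i}$ with $i\ge1$. The control is $M\Phi_t$, where $M$ is learned in
\[
\cK=\big\{M:\ \|M\|_F\le 2\kappa^4\sqrt{\dim u\,\dim y}/\gamma\big\}
\]
and $\kappa$ is the constant of Section~\ref{sec:prelim}. An auxiliary matrix $\Xi_t$ records how a fixed $M$ would have moved the state.

\begin{algorithm}[h]
\caption{Control with a Covering Filter Bank}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} horizon $T$, a minimal cover of $\Lambda$, step size $\eta=\gamma^{9/2}/(F\sqrt T)$.
\STATE Set $\hat x_0,\Phi_0,\Xi_0,M_0$ to zero.
\FOR{$t=0,\dots,T-1$}
\STATE Observe $y_t$, set $y_t^\nat=y_t-C\hat x_t$, and play $u_t=M_t\Phi_t$.
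\STATE Take $(g^y_t,g^u_t)\in\partial c_t(y_t,u_t)$ and let $\ell_t(M)=\langle g_t^y,C\,\Xi_t\operatorname{vec}M\rangle+\langle g^u_t,M\Phi_t\rangle$.
\STATE Set $M_{t+1}=\Pi_\cK[M_t-\eta\nabla\ell_t]$.
\STATE Set $\hat x_{t+1}=A\hat x_t+Bu_t$ and $\Xi_{t+1}=A\,\Xi_t+\Phi_t^\top\otimes B$, and update $\Phi$ by \eqref{eq:filters}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Lower Bound Overview}

Given $N$ well-separated poles, the adversary can write $N$ arbitrary features into the disturbances so that each pole reads one of them. A controller of order $2s$ then evaluates an $s$-sparse linear function. It suffices to make sparse regression hard.

Our features come from a layered circuit. Every gate carries a Gaussian value and owns $\Delta$ \emph{slots}. Each slot supplies a linear equation that expresses this value through a few gates of the layer below. The label is the value of a top gate. To compute it sparsely, one picks a slot of that gate, then a slot of each child, and so on. The result is a tree of constant size. It works if the values at all its leaves are supplied in the current round.

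Some trees of full height work forever. They are concealed by shorter trees with shorter lives: a tree of level $j$ works for $\Delta^{j-1}$ rounds. During its life, its pieces are mixed with $\Delta$ successive generations of trees of level $j-1$. To tell them apart one must compare generations, but the memory can carry only a small part of one generation to the next. We show that the learner is unlikely to find any tree before it expires. Each added level multiplies the horizon by $\Delta$ and the number of features by a much smaller factor.

The learner need not use a tree, or even a linear predictor. We therefore mask every feature with a secret key of three real numbers. A sparse comparator needs only a few keys. We show that the average gradient of any predictor is tiny on the features whose keys it has not stored. Gaussian integration by parts then turns the predictor into a sparse linear one.

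\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Norms are Euclidean or spectral unless marked otherwise. The notation $\tilde O$ hides powers of $\log(T/\gamma)$. In the upper bound, $O(\cdot)$ hides factors polynomial in $\kappa,W,G$ and the dimensions of the plant. These factors do not depend on the order of the comparator. Mutual information is measured in nats.

\subsection{Setting}

\begin{assumption}\label{asm}
For constants $\kappa,W,G\ge1$ we have $\|A^i\|\le\kappa(1-\gamma)^i$, $\|B\|,\|C\|\le\kappa$ and $\|w_t\|\le W$. Each $c_t$ is convex. For every $R\ge1$, its subgradients have norm at most $GR$ on $\{\|y\|,\|u\|\le R\}$.
\end{assumption}

\begin{definition}[Controllers with spectrum $\Lambda$]
An LDC of order $d$ has a state $s_t\in\R^d$ and acts by $s_{t+1}=A_\pi s_t+B_\pi y_t$, $u_t=C_\pi s_t$, with $s_0=0$. It belongs to $\cS(\Lambda)$ if $\|B_\pi\|,\|C_\pi\|\le\kappa$ and
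\[
\mathcal A:=\begin{bmatrix}A&BC_\pi\\ B_\pi C&A_\pi\end{bmatrix}=H\operatorname{diag}(\lambda_i)H^{-1},
\qquad \lambda_i\in\Lambda,\quad\|H\|,\|H^{-1}\|\le\kappa .
\]
The subclass of controllers of order at most $d$ is $\cS_d(\Lambda)$.
\end{definition}

In \cite{DSC} the spectral condition is placed on $A_\pi$ and on the closed loop of a lifted surrogate. We place it directly on $\mathcal A$. In our hard instances $A_\pi$ is, in addition, a normal matrix with eigenvalues in $\Lambda$.

\begin{definition}[Bounded memory]
An \emph{$S$-bit algorithm} has a state $\mem_t\in\{0,1\}^S$. It computes $\mem_t$ from $(\mem_{t-1},c_{t-1},y_t)$ and computes $u_t$ from $\mem_t$. Both maps are arbitrary measurable functions. They may depend on $t$, on all problem parameters, and on a random string whose storage is free. The algorithm has a \emph{free window} if the first map may also read the last $\lceil\gamma^{-2}\rceil$ natural observations.
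\end{definition}

An \emph{$S$-bit regression learner} is defined in the same way. In each round it sees a feature vector $\xi_t\in\R^N$ and makes a prediction $\hat z_t$ from its state and $\xi_t$. It then sees the label $z_t$ and computes a new state from the old one and $(\xi_t,z_t)$. Only the memory carried between rounds is limited.

\section{Main Result and Analysis Overview}\label{sec:analysis}

\begin{theorem}[Main Theorem]\label{thm:main}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let $\Lambda$ be a spectrum of margin $\gamma$ and let $T\ge2$. Algorithm~\ref{alg} can be run deterministically with $O(\cN(\Lambda)\log^2(T/\gamma))$ bits so that, on every instance satisfying Assumption~\ref{asm},
\[
\mathrm{Regret}_T(\cS(\Lambda))=O\big(\gamma^{-8}\sqrt T\log T\big).
\]
\item For every $\varepsilon\in(0,1)$ and $\beta\ge3$ there are $d$ and $\gamma_0>0$ with the following property. Let $\Lambda$ be any spectrum of margin $\gamma\le\gamma_0$, and let
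\[
\gamma^{-3}\le T\le\gamma^{-\beta},\qquad 1\le S\le\gamma^\varepsilon\cN(\Lambda).
\]
Take the system $A=0$, $B=(1\ \ 0)$, $C=1$, with $\kappa=3$, $W=1$, $G=4$. There is a distribution over sequences of disturbances and quadratic costs, independent of the algorithm, on which every $S$-bit algorithm with a free window has
\[
\E\,\mathrm{Regret}_T(\cS_d(\Lambda))\ge\gamma^{13}\,T .
\]
\end{enumerate}
\end{theorem}

The proof has four ingredients, which are established in the appendices. The first two give the upper bound.

\begin{lemma}\label{lem:approx}
For each $\pi\in\cS(\Lambda)$ there is $M^\pi\in\cK$ with $\|u^\pi_t-M^\pi\Phi_t\|=O(2^{-q}\gamma^{-2})$ for all $t$.
\end{lemma}

\begin{lemma}\label{lem:learn}
With $O(\log(T/\gamma))$ bits per stored number, Algorithm~\ref{alg} has regret $O(F\gamma^{-13/2}\sqrt T)$ against every $\pi$ that satisfies the conclusion of Lemma~\ref{lem:approx}.
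\end{lemma}

The third lets the adversary address almost $\cN(\Lambda)$ poles independently.

\begin{lemma}\label{lem:interp}
We always have $\cN(\Lambda)=O(1/\gamma)$. Suppose that $\cN(\Lambda)\ge\gamma^{-\varepsilon}$ and that $\gamma$ is sufficiently small in terms of $\varepsilon$. Then there are integers $N,L$ with $\gamma^{\varepsilon/2}\cN(\Lambda)\le N\le L/2\le1/\gamma$, and points $\lambda_1,\dots,\lambda_N\in\Lambda$ of modulus at least $1/2$, such that the system
\[
\sum_{\tau=0}^{L-1}\lambda_i^{L-1-\tau}w_\tau=\zeta_i\qquad(1\le i\le N)
\]
has a solution $w\in[-1,1]^L$ for all complex $\zeta_i$ with $|\zeta_i|\le1/32$.
\end{lemma}

The fourth is the main technical result.

\begin{theorem}[Sparse regression needs nearly linear memory]\label{thm:sparse}
For every $\varepsilon\in(0,1)$ and $\beta\ge1$ there is an integer $s$ such that the following holds for all large $N$. There is a distribution over sequences $(\xi_t,z_t)_{0\le t<N^\beta}$ with $\xi_t\in[-1,1]^N$ for which:
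\begin{enumerate}[label=(\alph*)]
\item every sequence satisfies $z_t=\langle\theta,\xi_t\rangle$ for all $t$, for some $\theta$ with $\|\theta\|_0\le s$ and $\|\theta\|_1\le1$;
\item every regression learner with at most $N^{1-\varepsilon}$ bits has $\E(\hat z_t-z_t)^2\ge N^{-10}$ in every round $t$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Algorithm~\ref{alg} stores $O(F)$ numbers, and $F=O(\cN(\Lambda)\log(T/\gamma))$. Part (i) follows from Lemmas~\ref{lem:approx} and~\ref{lem:learn} together with $\cN(\Lambda)=O(1/\gamma)$.

For part (ii), the condition $S\ge1$ gives $\cN(\Lambda)\ge\gamma^{-\varepsilon}$. Take $N$, $L$ and the $\lambda_i$ from Lemma~\ref{lem:interp}. Then $\gamma^{-\varepsilon/2}\le N\le1/\gamma$, so
\[
S\le\gamma^{\varepsilon/2}N\le N^{1-\varepsilon/2},\qquad T\le N^{2\beta/\varepsilon}.
\]
Draw a sequence from Theorem~\ref{thm:sparse} with parameters $\varepsilon/2$ and $2\beta/\varepsilon$, and put $d=2s$.

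\emph{The instance.} Divide time into blocks of $2\lceil\gamma^{-2}\rceil$ rounds, and encode one sample $(\xi,z)$ in each complete block. Suppose that the block starts at $t_0$. Its first $L$ disturbances solve the system of Lemma~\ref{lem:interp} with $\zeta_i=\xi_i/32$. The next $L$ solve it with $\zeta_i=-\lambda_i^L\xi_i/32$. In the \emph{test round} $t=t_0+L+1$ the cost is $(u^{(2)}-z/32)^2$, where $u^{(2)}$ is the second coordinate of the control. All other disturbances and costs are zero. In each block the second group of disturbances cancels the effect of the first on every pole $\lambda_i$. Hence, in each test round $t$,
\begin{equation}\label{eq:read}
\sum_{\tau\le t-2}\lambda_i^{t-2-\tau}w_\tau=\xi_i/32\qquad(1\le i\le N).
\end{equation}

\emph{The comparator.} For each $i$ in the support of $\theta$, keep a complex state, and set
\[
s^i_{t+1}=\lambda_is^i_t+\sqrt{|\theta_i|}\,y_t,\qquad u^{(1)}_t=0,\qquad
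u_t^{(2)}=\sum_i\operatorname{sign}(\theta_i)\sqrt{|\theta_i|}\operatorname{Re}s^i_t .
\]
Over the reals this is an LDC of order at most $d$, with $A_\pi$ normal and $\|B_\pi\|,\|C_\pi\|\le1$. Since $BC_\pi=0$, the matrix $\left[\begin{smallmatrix}1&0\\-A_\pi^{-1}B_\pi&I\end{smallmatrix}\right]$ conjugates $\mathcal A$ to $\operatorname{diag}(0,A_\pi)$. This matrix and its inverse have norm at most $3$, so $\pi\in\cS_d(\Lambda)$. The controller sees $y^\pi_{t+1}=w_t$. By \eqref{eq:read} and property (a), its total cost is zero.

\emph{The learner.} We have $y_{t+1}=u_t^{(1)}+w_t$, and $u_t$ is a function of $\mem_t$. The free window reaches back only into the zero disturbances of the preceding block, because $2L\le\gamma^{-2}$. Consequently the control in the test round is a function of $(\mem_{t_0},\xi)$, and the state at the start of the next block is a function of $(\mem_{t_0},\xi,z)$. This is an $S$-bit regression learner with prediction $32u^{(2)}$. There are at least $\gamma^2T/8$ complete blocks, so property (b) gives
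\[
\E\,\mathrm{Regret}_T\ge\frac{\gamma^2T}{8}\cdot\frac{N^{-10}}{1024}\ge\gamma^{13}T
\]
for small $\gamma$.
\end{proof}

\begin{corollary}
Let $\Lambda$ be the disc of radius $1-\gamma$. Fix $a>0$, $\varepsilon,\delta\in(0,1)$ and any function $f$. It is impossible to achieve, for all $d,\gamma,T$, expected regret at most $f(d)\gamma^{-a}T^{1-\delta}$ against $\cS_d(\Lambda)$ with $f(d)\gamma^{-1+\varepsilon}(\log T)^{f(d)}$ bits and a free window.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main}(ii) with $\varepsilon/2$, $\beta=(a+14)/\delta$ and $T=\lfloor\gamma^{-\beta}\rfloor$. For small $\gamma$ the stated memory is below $\gamma^{\varepsilon/2}\cN(\Lambda)$, while the stated regret is at most $2f(d)\gamma^{14}T<\gamma^{13}T$.
\end{proof}

\section{Conclusions}

The memory needed for online control is governed by the number of distinguishable poles that the comparator might use, even when it uses only constantly many of them. Real spectra have logarithmically many such poles, which accounts for the success of spectral filtering. The full disc has about $1/\gamma$, and there the size of GRC is essentially optimal.

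\subsection{Limitations}
Our bounds differ by a factor $\gamma^{-\varepsilon}\mathrm{polylog}(T)$, so the lower bound says nothing when $\cN(\Lambda)=\gamma^{-o(1)}$. The order $d$ is constant but very large, namely $\exp(\mathrm{poly}(\beta/\varepsilon))$. The unavoidable regret per round is inverse polynomial in $1/\gamma$, which leaves room for small algorithms of coarser accuracy. The hard costs vary with time, and the hard samples are correlated over many time scales. Fixed strongly convex costs and independent samples are not covered. Finally, the lower bound concerns memory and does not exclude fast algorithms that use more of it.

\appendix

\section{Approximation Results}\label{app:approx}

\subsection{Approximating an LDC by the filter bank}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Let $x^\nat_t$ be the state under zero controls. The vector $(x^\pi_t-x_t^\nat,s_t)$ evolves by $\mathcal A$ with input $(0,B_\pi y^\nat_t)$. Diagonalizing $\mathcal A$ gives
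\[
u_t^\pi=\sum_j R_j\sum_{k\ge1}\lambda_j^{k-1}y^\nat_{t-k},
\]
where $R_j$ is the $j$th column of $[0\ \ C_\pi]H$ times the $j$th row of $H^{-1}\left[\begin{smallmatrix}0\\B_\pi\end{smallmatrix}\right]$. By Cauchy--Schwarz, $\sum_j\|R_j\|_F\le\kappa^4\sqrt{\dim u\,\dim y}$.

Let $\lambda$ lie in the disc with center $\mu$. In terms of the delay operator $z$,
\[
\frac z{1-\lambda z}=\sum_{i\ge1}\frac{(\lambda-\mu)^{i-1}}{(1-|\mu|)^i}\left(\frac{(1-|\mu|)z}{1-\mu z}\right)^i .
\]
The $i$th power on the right maps $y^\nat$ to $\phi^{\mu,i}$, and its coefficient has modulus at most $2^{1-i}/\gamma$. Each stage of \eqref{eq:filters} has an impulse response of $\ell_1$ norm one, so
\begin{equation}\label{eq:phibound}
\|\phi^{\mu,i}_t\|\le\sup_\tau\|y_\tau^\nat\|\le\kappa^2W/\gamma .
\end{equation}
Truncating each series at $i=q$ therefore changes the control by $O(2^{-q}\gamma^{-2})$. The remaining coefficients have total Frobenius norm at most $(2/\gamma)\sum_j\|R_j\|_F$. Taking the real part of the truncated control gives $M^\pi\in\cK$.
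\end{proof}

\subsection{Interpolation at separated poles}

\begin{proof}[Proof of Lemma~\ref{lem:interp}]
For each $\sigma\in\{1,\frac12,\frac14,\dots\}$ with $\sigma>\gamma/2$, cut the ring $\sigma\le1-|\lambda|<2\sigma$ into $1/\sigma$ boxes of equal angle. A box has diameter $O(\sigma)$. A maximal $\sigma/2$-separated subset of its intersection with $\Lambda$ thus has $O(1)$ points, and their discs cover that intersection. There are $O(1/\gamma)$ boxes, which proves the first claim.

It also follows that $\Lambda$ meets $\Omega(\cN(\Lambda)/\log(1/\gamma))$ boxes of a single ring. Put $L=1/\sigma$ for this ring. By symmetry, a constant fraction of these boxes contain points of $\Lambda$ in the closed upper half-plane. Let $\omega=\lceil\log^2(1/\gamma)\rceil$. Discard the $\omega+1$ boxes nearest each end of the upper half-ring, and choose a point from every $(\omega+1)$st remaining occupied box. For small $\gamma$ this gives $N\ge\gamma^{\varepsilon/2}\cN(\Lambda)$ points, with $2N\le L$ and $\sigma\le1/4$. The arguments of these points and of their conjugates are pairwise at least $\omega/L$ apart.

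Let $V$ be the $2N\times L$ matrix with rows $(\lambda^{L-1},\dots,\lambda,1)$, one for each of these $2N$ points. The diagonal entries of $VV^*$ are at least $L(1-2\sigma)^{2L}\ge L/256$. For two points at angular distance $\varphi\le\pi$, the off-diagonal entry has modulus at most $2/|1-\lambda\overline{\lambda'}|=O(1/\varphi)$. The off-diagonal moduli in a row therefore sum to $O(L\log L/\omega)\le L/512$. Hence $VV^*\succeq(L/512)I$.

The least-norm solution of $Vw=(\zeta,\bar\zeta)$ has $\|w\|^2\le(512/L)(2N/1024)\le1$. Its conjugate is also a solution, and so is its real part.
\end{proof}

\section{Learning Results}\label{app:learn}

\begin{proof}[Proof of Lemma~\ref{lem:learn}]
First assume exact arithmetic. Playing a fixed $M$ from the start would produce the observation
\[
y_t(M)=y^\nat_t+C\,\Xi_t\operatorname{vec}M=y_t^\nat+\sum_{k\ge1}CA^{k-1}BM\Phi_{t-k}.
\]
By \eqref{eq:phibound}, $\|\Phi_t\|=O(\sqrt F/\gamma)$. Thus $\|u_t\|=O(\sqrt F\gamma^{-2})$, and both $y_t$ and $g_t=(g^y_t,g^u_t)$ have norm $O(\sqrt F\gamma^{-3})$. It follows that $\|\nabla\ell_t\|_F=O(F\gamma^{-5})$.

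By convexity, the regret in round $t$ is at most
\[
\big[\ell_t(M_t)-\ell_t(M^\pi)\big]+\big\langle g^y_t,\,y_t-y_t(M_t)\big\rangle+\big\langle g_t,\,(y_t(M^\pi)-y^\pi_t,\ M^\pi\Phi_t-u_t^\pi)\big\rangle .
\]
Online gradient descent \cite{Zin} bounds the sum of the first terms by
\[
\frac{\|M^\pi\|_F^2}{2\eta}+\frac\eta2\sum_t\|\nabla\ell_t\|_F^2=O\Big(\frac{1}{\eta\gamma^2}+\eta TF^2\gamma^{-10}\Big).
\]
For the second term, write $y_t-y_t(M_t)=\sum_kCA^{k-1}B(M_{t-k}-M_t)\Phi_{t-k}$. We have $\|M_{t-k}-M_t\|_F=O(k\eta F\gamma^{-5})$ and $\sum_kk(1-\gamma)^{k-1}=\gamma^{-2}$, so this term is $O(\eta F^2\gamma^{-11})$. The third term is $O(\sqrt F\gamma^{-6}2^{-q})=O(\sqrt F/T)$. With our choice of $\eta$, the total is $O(F\gamma^{-13/2}\sqrt T)$.

Now round all stored numbers to accuracy $(\gamma/T)^c$, for a large constant $c$. Round $M_t$ towards zero, so that it stays in $\cK$, and feed the control actually played into the recursion for $\hat x_t$. The recursions for $\hat x_t$ and $\Xi_t$ amplify errors by $O(1/\gamma)$. Each filter stage passes on errors in its input with gain at most one, and amplifies its own rounding errors by at most $1/\gamma$. Since $y^\nat$ does not depend on the controls, no error is fed back.

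Every control and every gradient step therefore has additive error $(\gamma/T)^c\,\mathrm{poly}(T/\gamma)$. By Assumption~\ref{asm}, taking the subgradient at the rounded observation adds an error of the same form to the convexity inequality. For large $c$ these errors add $O(1)$ to the regret. All stored numbers have magnitude $\mathrm{poly}(T/\gamma)$.
\end{proof}

\section{Lower Bound Results}\label{app:lower}

This appendix proves Theorem~\ref{thm:sparse}, and its notation is independent of the control problem. Asymptotic notation refers to $N\to\infty$ with $\varepsilon,\beta$ fixed. Define the constants
\[
\ell=\lceil14/\varepsilon\rceil,\qquad m=\ell+3,\qquad k=2\ell+1,\qquad D=\lceil\beta m\rceil+1,\qquad r=16Dm^2 .
\]
Let $b$ be the largest integer for which $\Delta=b^D$ satisfies $4(kD+1)\Delta^{\ell+2}\le N$. Put
\[
n=\Delta^\ell,\qquad P=n/\Delta^4,\qquad S=n/\Delta^{12}.
\]
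Then $N=\Theta(\Delta^{\ell+2})$, and for large $N$ we have $N^{1-\varepsilon}\le S$ and $N^\beta\le\Delta^{D-1}$. It suffices to treat $S$-bit learners over $\Delta^{D-1}$ rounds. We call a quantity \emph{negligible} if it is $N^{-\omega(1)}$.

\subsection{The hard distribution}

\paragraph{The circuit.}
There are layers $0,\dots,kD$. Layer $i$ has $n_i=n\,b^{D-\lfloor i/k\rfloor}$ gates, so $n\le n_i\le\Delta n$. Each gate in a layer $i\ge1$ owns $\Delta$ slots. Each such slot has $r$ ordered \emph{children}, drawn independently and uniformly from the gates of layer $i-1$. These choices form the \emph{wiring}, which is drawn once. Each gate in layer $0$ owns one slot, with no children. There are at most $N/4$ slots in total. Fix a gate $g^\star$ in the top layer.

\paragraph{Trees.}
A \emph{$j$-tree} consists of a gate in layer $jk$ and a labeling, by $\{1,\dots,\Delta\}$, of the internal nodes of the complete $r$-ary tree of height $jk$. The wiring places it on the circuit as follows. The root sits at the given gate. A node with label $a$ at gate $g$ \emph{uses} the $a$th slot of $g$, and its children sit at the children of that slot. The $r$ subtrees below the root are called \emph{branches}.

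Let $\nu_j$ be the law of a random set that contains each $j$-tree independently with probability $p_j$. We choose $p_j$ so that each gate of layer $jk$ is the root of $\sqrt b$ members on average. Note that $1/p_j=N^{O(1)}$. A set of $j$-trees is \emph{regular} if each gate of layer $jk$ is the root of between $1$ and $2\sqrt b$ members. By Chernoff's bound, irregular sets have negligible measure.

For $1\le j\le D$, a set $Y_j$ is drawn afresh from $\nu_j$ in every round divisible by $\Delta^{j-1}$. Thus $Y_1$ changes in every round, and $Y_D$ never changes. In a given round:
\begin{itemize}[label=--]
\item the members of $Y_1,\dots,Y_D$ are the \emph{current} trees;
\item a slot is \emph{planted} if a current tree uses it;
\item a gate is \emph{alive} if it is a child of a planted slot.
\end{itemize}

\paragraph{Values.}
In each round every gate $g$ gets a fresh standard Gaussian $v_g$. A slot $\alpha$ owned by $g$ gets the value
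\[
e_\alpha=\begin{cases}
v_g-\frac1r\sum_{l=1}^rv_{g_l}&\text{if $\alpha$ has children }g_1,\dots,g_r,\\
v_g\cdot\mathbf 1[g\text{ is alive}]&\text{if $g$ is in layer }0.
\end{cases}
\]
We write $e=\Gamma v$. Each row of $\Gamma$ has $\ell_1$ norm at most $2$.

\paragraph{Masks.}
Each slot has a key $a_\alpha\in[0,1]^3$, drawn once, independently and uniformly. In each round draw a set $\cR$ that contains each slot independently with probability $1-\Delta^{-7}$. For $\alpha\in\cR$ let $x_\alpha$ be a fresh uniform point of $\{1\}\times[0,1]^2$. For $\alpha\notin\cR$ let $x_\alpha=0$. The sample is
\begin{equation}\label{eq:sample}
\xi=\big(x_\alpha,\ \langle a_\alpha,x_\alpha\rangle+N^{-4}e_\alpha\big)_\alpha,\qquad z=N^{-4}v_{g^\star},
\end{equation}
where $\xi$ is padded with zeros to length $N$. We truncate and rescale these samples in Section~\ref{sec:finish}.

Until then, fix a round $t$ and a deterministic $S$-bit learner. Let $\mem$ be its state before round $t$, and write its prediction as $N^{-4}f_\mem(\xi)$. We assume for now that each $f_\mem$ is smooth, compactly supported and bounded in absolute value by $\log N$.

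\subsection{Properties of the circuit}

A child of a slot $\alpha$ is \emph{private} if it occurs once among the children of $\alpha$ and is not a child of any planted slot other than $\alpha$.

\begin{lemma}\label{lem:circuit}
With probability $1-o(1)$, the following hold in round $t$.
\begin{enumerate}[label=(P\arabic*)]
\item Any $x\le P$ slots of one layer $i\ge1$ have at least $7rx/8$ distinct children.
\item Start at any gate in a layer $i\ge k-1$. Descend $k-1$ layers, each time taking a uniformly random slot and a child of prescribed index. Then every endpoint has probability at most $4/n$.
\item Every slot in a layer $i\ge1$ has at least $3r/4$ private children.
\item No slot is used by the roots of $2m$ or more current trees.
\end{enumerate}
Properties (P1) and (P2) concern only the wiring.
\end{lemma}

\begin{proof}
(P1) For a given set of $x$ slots, more than $rx/8$ of the $rx$ draws repeat an earlier draw with probability at most $2^{rx}(rx/n)^{rx/8}$. A layer has at most $(3\Delta^2n/x)^x\le(3n^2/x^2)^x$ such sets. The product is $O(1/\Delta)^x$, and the sum over $x\ge1$ is $o(1)$.

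(P2) Let $\pi$ be the distribution of the walk at some layer, and condition on the wiring that produced it. The mass of a gate after one more step is a sum of independent variables in $[0,y]$, where $y=\|\pi\|_\infty/\Delta$. This sum $X$ has mean at most $1/n$, so $\E\exp(X/y)\le\exp(2/(ny))$. Hence $X\le2/n+y\sqrt\Delta$ except with probability $\exp(-\sqrt\Delta)$. By a union bound, every step of every such walk satisfies $\|\pi'\|_\infty\le2/n+\|\pi\|_\infty/\sqrt\Delta$. After $2\ell$ steps the bound is $3/n+\Delta^{-\ell}=4/n$.

(P3) Let $(j-1)k<i\le jk$. Condition on regular sets $Y_1,\dots,Y_D$ and on the children of all slots above layer $i$. This determines the planted slots of layer $i$. There are $O(\sqrt b\,n_{jk})$ of them, while $n_{i-1}=b\,n_{jk}$. Fix a slot $\alpha$ of layer $i$, and draw its children last. Each draw meets an earlier child of $\alpha$, or a child of another planted slot, with probability $O(b^{-1/2})$. If fewer than $r/8$ draws do so, at least $3r/4$ children are private. The failure probability is $O(b^{-r/16})=O(\Delta^{-m^2})=o(1/N)$.

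(P4) The number of current trees with a given root slot is binomial with mean at most $\sqrt b/\Delta\le\Delta^{-1/2}$. It reaches $2m$ with probability at most $\Delta^{-m}=o(1/N)$.
\end{proof}

\subsection{From bounded memory to sparse linear predictors}

Define the average gradient of the prediction with respect to the slot values:
\[
h_\alpha=\E_{v,x}\left[\frac{\partial f_\mem(\xi)}{\partial e_\alpha}\right].
\]
Here $\mem$, $\cR$, $\Gamma$ and the keys are held fixed. The vector $h$ is a function of $(\mem,\cR,a_\cR,\Gamma)$, where $a_\cR=(a_\alpha)_{\alpha\in\cR}$. Gaussian integration by parts gives $\E_{v,x}[f_\mem(\xi)\,v]=\Gamma^\top h$. The $v_g$ are orthonormal, so Bessel's inequality yields
\begin{equation}\label{eq:bessel}
\E_{v,x}\big(f_\mem(\xi)-v_{g^\star}\big)^2\ \ge\ \|\Gamma^\top h-\mathbf 1_{g^\star}\|_2^2 ,
\end{equation}
where $\mathbf 1_{g^\star}$ is the unit vector of $g^\star$.

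The set of \emph{essential} slots is $\cE=\{\alpha:|h_\alpha|>N^{-2}\}$. We also need a version of it that is independent of the current $Y_1$. Let $\Theta$ consist of the wiring and the current $Y_2,\dots,Y_D$, and set
\[
\bar h_\alpha^2=\E_{Y_1}h_\alpha^2,\qquad
\bar\cE=\{\alpha:\ \alpha\notin\cR\ \text{ or }\ \bar h_\alpha^2>N^{-6}\}.
\]
These are functions of $(\mem,\cR,a_\cR,\Theta)$.

\begin{lemma}\label{lem:radon}
Let $\psi:\R^3\to[-B,B]$ be smooth, and let
\[
\Psi(a)=\int_{[0,1]^2}\psi(x_1,x_2,\ a_0+a_1x_1+a_2x_2)\,dx .
\]
Then $\int_{[0,1]^3}|\partial_{a_0}\Psi|^2\,da\le16\pi^2B^2$.
\end{lemma}

\begin{proof}
Multiply $\psi$ by the indicator of $x\in[0,1]^2$. Multiply it also by a smooth cutoff in the third variable that equals one near $[0,3]$ and vanishes outside $[-\frac12,\frac72]$. This leaves $\Psi$ unchanged near the cube and gives $\|\psi\|_2^2\le4B^2$. The Fourier transform of $\Psi$ in $a_0$, at frequency $\omega$, is $\hat\psi(-\omega a_1,-\omega a_2,\omega)$. By Plancherel's theorem and a change of variables with Jacobian $\omega^2$,
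\[
\int_{\R^3}|\partial_{a_0}\Psi|^2=4\pi^2\int\omega^2|\hat\psi(-\omega a_1,-\omega a_2,\omega)|^2\,da_1\,da_2\,d\omega=4\pi^2\|\psi\|_2^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:sparse}
With probability $1-o(1)$, we have $\cE\subseteq\bar\cE$ and $|\bar\cE|\le P$.
\end{lemma}

\begin{proof}
The current $Y_1$ is independent of $(\mem,\cR,a_\cR,\Theta)$. By Markov's inequality, a slot outside $\bar\cE$ lies in $\cE$ with conditional probability at most $N^{-2}$. A union bound proves the first claim.

Fix $\cR$ and $\alpha\in\cR$. Hold the arguments $\mem,\Theta,a_{\cR\setminus\alpha}$ fixed, and view $\bar h_\alpha^2$ as a function of the key $a_\alpha$. Apply Lemma~\ref{lem:radon} for each value of $Y_1$, $v$ and $(x_{\alpha'})_{\alpha'\ne\alpha}$, and then use Jensen's inequality. This gives
\[
\int_{[0,1]^3}\bar h_\alpha^2\,da_\alpha\le16\pi^2N^{-8}\log^2N .
\]
Hence the keys with $\bar h^2_\alpha>N^{-6}$ have Lebesgue measure at most $1/N$.

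For probability measures $\mathbb P,\mathbb Q$ and an event $E$, the Donsker--Varadhan inequality gives
\[
\mathbb P(E)\le\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)+\log\E_{\mathbb Q}\exp(\mathbf 1_E)\le\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)+2\,\mathbb Q(E).
\]
Let $\mathbb P$ be the joint law of $a_\alpha$ and $(\mem,\Theta,a_{\cR\setminus\alpha})$, and let $\mathbb Q$ be the product of the two marginals. Since $\cR$ is independent of $\mem$, $\Theta$ and the keys, we obtain
\begin{equation}\label{eq:dv}
\Pr[\bar h_\alpha^2>N^{-6}\mid\cR]\le\iota_\alpha(\cR)+2/N,\qquad
\iota_\alpha(\cR):=I(a_\alpha;\,\mem,\Theta,a_{\cR\setminus\alpha}).
\end{equation}

For a fixed set $X$ of slots let $\varphi(X)=I(a_X;\mem\mid\Theta)\in[0,S]$. The keys are independent of each other and of $\Theta$, so $\iota_\alpha(X)=\varphi(X\cup\{\alpha\})-\varphi(X\setminus\{\alpha\})$. By its definition, $\iota_\alpha(X)$ is nondecreasing in $X$. Let $\bar\varphi(p)=\E\varphi(X)$, where $X$ contains each slot independently with probability $p$. Then $\bar\varphi'(p)=\sum_\alpha\E\,\iota_\alpha(X)$ is nondecreasing in $p$, and therefore
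\[
\sum_\alpha\E\,\iota_\alpha(\cR)=\bar\varphi'(1-\Delta^{-7})\le\Delta^7\big(\bar\varphi(1)-\bar\varphi(1-\Delta^{-7})\big)\le\Delta^7S .
\]
Together with \eqref{eq:dv}, this gives $\E|\bar\cE|\le\Delta^{-7}N+\Delta^7S+2=O(P/\Delta)$. Markov's inequality completes the proof.
\end{proof}

\subsection{Current trees stay hidden}

A gate is \emph{touched} if it owns a slot in $\cE$. A $j$-tree is \emph{exposed} if at least $m$ of its $r$ branches pass through a touched gate of layer $(j-1)k$. We show that no current tree is exposed. The tool is the following partition, in the style of \cite{GPW,KZ}.

\begin{lemma}\label{lem:partition}
Let $Y$ be a random subset of a finite set that contains each element independently with probability $p$, and let $\nu$ be its law. Let $\chi$ be a map with at most $2^Q$ values on a family $\mathcal X$ of subsets. Then $\mathcal X$ can be partitioned into cells and a remainder of measure at most $2^{-Q}$, with the following properties. The map $\chi$ is constant on each cell. Each cell $\cC$ has a \emph{core} $I$, contained in all of its members, such that $|I|\le2Q\Delta$ and, for every set $Z$,
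\begin{equation}\label{eq:cell}
\Pr[Y\cup Z\in\cC]\le\nu(\cC)\,(1+1/\Delta)^{|Z|}\,p^{-|Z\cap I|}.
\end{equation}
\end{lemma}

\begin{proof}
Write $\mathcal F[I]$ for the members of a family $\mathcal F$ that contain $I$, and put $p'=p(1+1/\Delta)$. Treat each fiber $\mathcal F$ of $\chi$ separately. While $\nu(\mathcal F)\ge2^{-2Q}$, choose $I$ to maximize $\nu(\mathcal F[I])/p'^{|I|}$, make $\cC=\mathcal F[I]$ a cell, and remove it from $\mathcal F$. What is left of all the fibers has measure at most $2^{-Q}$.

Comparing $I$ with $\emptyset$ gives $p^{|I|}\ge\nu(\cC)\ge2^{-2Q}p'^{|I|}$, so $|I|\le2Q\Delta$. Comparing $I$ with $I\cup Z$ gives $\nu(\cC[Z])\le\nu(\cC)\,p'^{|Z\setminus I|}$. Finally, $\Pr[Y\cup Z\in\cC]=p^{-|Z|}\nu(\cC[Z])$.
\end{proof}

\begin{lemma}\label{lem:hidden}
With probability $1-o(1)$, no current tree is exposed in round $t$.
\end{lemma}

\begin{proof}
Fix a wiring that satisfies (P2). In a uniformly random $j$-tree, the branches are independent given the root slot. By (P2), each branch passes through a given set $\mathcal B$ of gates in layer $(j-1)k$ with probability $O(|\mathcal B|/n)$. Note also that $\E|Y_j|\le\Delta^{\ell+1}$.

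For $j=1$ we use that $\bar\cE$ is independent of $Y_1$. If $|\bar\cE|\le P$, the expected number of trees in $Y_1$ with at least $m$ branches through owners of slots in $\bar\cE$ is $O(\Delta^{\ell+1}(P/n)^m)=o(1)$, where only gates of layer $0$ are counted. Lemma~\ref{lem:sparse} settles this case.

Now let $j\ge2$. Conditioning $Y_j$ to contain a tree $c$ is the same as adding $c$ to it. Consider the experiment in which a uniformly random $j$-tree $c$ is added to the current $Y_j$, for the whole lifetime of that draw. We claim that in this experiment
\begin{equation}\label{eq:claim}
\Pr\big[c\text{ is exposed and }|\cE|\le P\big]=O(\Delta^{-m}).
\end{equation}
Given this, the expected number of exposed trees of $Y_j$ in the original experiment, on the event $|\cE|\le P$, is $O(\Delta^{\ell+1-m})=o(1)$. With Lemma~\ref{lem:sparse}, that proves the lemma.

\emph{Step 1: a sequence of short messages.}
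Fix the root slot of $c$, and let $c_1,\dots,c_r$ be its branches. Let $Z_l$ be the set of $(j-1)$-trees that occur as subtrees of $c_l$, and let $Z=\bigcup_lZ_l$. Then $|Z|\le r^k$. From the round in which $Y_j$ was drawn up to round $t$, the set $Y_{j-1}$ takes independent values $Y^1,\dots,Y^K$, with $K\le\Delta$. Fix all randomness other than these sets and the branches of $c$. In particular, the learner's state at the start of this period is fixed.

While $Y^i$ is in force, the alive gates of layer $0$ depend on the remaining randomness only through $Y^i\cup Z$. So do the matrix $\Gamma$ and the samples. For $i<K$, define the $i$th message as the learner's state when $Y^i$ expires. Define the $K$th message as $\cE$ if $|\cE|\le P$, and as $\emptyset$ otherwise. The $i$th message is a function of the preceding message and of $Y^i\cup Z$. It takes at most $2^Q$ values, where $Q=P\Delta$.

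\emph{Step 2: revealing branches.}
We define a history that determines the messages and gradually reveals some branches. Before step $i$, let $Z^{\rm rev}$ be the union of the $Z_l$ over the revealed branches, and let $Z^{\rm hid}$ be the union over the others. The history so far determines the map that sends a set $X$ to the message produced by $X\cup Z^{\rm rev}$. Apply Lemma~\ref{lem:partition} to this map, on the family of regular sets, with $p=p_{j-1}$ and $\nu=\nu_{j-1}$.

If $Y^i\cup Z^{\rm hid}$ lies in no cell, abort. Given $c$ and the history, this has probability at most $p^{-r^k}$ times the $\nu$-measure of the irregular sets and the remainder. That is negligible.

Otherwise record the cell $\cC_i$, and let $I_i$ be its core. Let $\mathcal B_i$ be the set of roots of the members of $I_i$. If $i=K$, add to $\mathcal B_i$ the gates of layer $(j-1)k$ that own a slot in the last message. Then
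\[
|\mathcal B_i|\le2P\Delta^2+P\le3n/\Delta^2 .
\]
Record the set $J_i$ of indices of unrevealed branches that pass through $\mathcal B_i$, and reveal these branches. If $c$ is exposed, $|\cE|\le P$, and we do not abort, then $\sum_i|J_i|\ge m$.

\emph{Step 3: few branches are revealed.}
A branch that is still hidden after step $i$ has $Z_l\cap I_i=\emptyset$. Given $c$, the sets $Y^i$ are independent. Apply \eqref{eq:cell} at each step, and average over the choices of $c$ that are consistent with a given complete history. The probability of that history is at most
\begin{equation}\label{eq:weight}
\prod_{i=1}^K\Big[\nu(\cC_i)\,(1+1/\Delta)^{r^k}\prod_{l\in J_i}\Pr[c_l]\,p^{-|Z_l\cap I_i|}\Big],
\end{equation}
where $\Pr[c_l]$ is the prior probability of the revealed value of branch $l$.

Fix $\cC_i$, and draw a branch from its prior. Its labels above layer $(j-1)k$ determine the roots of its $r^{k-1}$ subtrees in that layer. In particular they determine whether it passes through $\mathcal B_i$. Given these labels, the subtrees are independent and uniform among the $\sqrt b/p$ trees with the required root. The core lies in a regular set, so it has at most $2\sqrt b$ members with any given root. Each subtree thus lies in $I_i$ with probability at most $2p$, and
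\[
\E\Big[\mathbf 1[c_l\text{ passes through }\mathcal B_i]\,p^{-|Z_l\cap I_i|}\Big]\le3^{r^{k-1}}\cdot O(|\mathcal B_i|/n)=O(\Delta^{-2}).
\]
Multiply \eqref{eq:weight} by $\Delta^{\sum_i|J_i|}$, and sum over histories one step at a time, starting from the last. Since $\sum_{\cC}\nu(\cC)\le1$, each step contributes a factor of at most
\[
(1+1/\Delta)^{r^k}\big(1+\Delta\cdot O(\Delta^{-2})\big)^r=1+O(1/\Delta).
\]
There are at most $\Delta$ steps, so $\E\big[\Delta^{\sum_i|J_i|}\,\mathbf 1[\text{no abort}]\big]=O(1)$. Markov's inequality gives \eqref{eq:claim}.
\end{proof}

\subsection{An accurate sparse predictor exposes a tree}

\begin{lemma}\label{lem:flow}
Suppose that (P1), (P3) and (P4) hold, that $|\cE|\le P$, and that no current tree is exposed. Then every vector $h'$ supported on $\cE$ satisfies $\|\Gamma^\top h'-\mathbf 1_{g^\star}\|_1\ge c_0$, for a constant $c_0>0$.
\end{lemma}

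\begin{proof}
Let $\rho$ denote this norm. We may set $h'_\alpha=0$ on the slots of layer $0$ whose gates are not alive, since their rows of $\Gamma$ vanish. Draw an edge of weight $|h'_\alpha|$ from each slot $\alpha$ to each of its children, with multiplicity. Put
\[
\out(g)=\sum_{\alpha\text{ owned by }g}h'_\alpha,\qquad
\inn(g)=\frac1r\sum_{\text{edges }\alpha\to g}h'_\alpha ,
\]
so that $(\Gamma^\top h')_g=\out(g)-\inn(g)$. In layer $i$, define
\[
E_i=\sum_{g\text{ not alive}}|\out(g)|,\qquad U_i=\sum_{\alpha\text{ not planted}}|h'_\alpha| .
\]
We have $E_0=0$, and we will prove $E_{jk}=O(\rho)$ by induction on $j$. This suffices: $g^\star$ is not alive, so $1-\rho\le|\out(g^\star)|\le E_{kD}$.

\emph{Step 1: unplanted slots carry little weight.}
We use the argument of \cite{BGIKS}. List the unplanted slots of $\cE$ in a layer $i\ge1$ by decreasing $|h'_\alpha|$, and list their edges in the same order. Call an edge a \emph{repeat} if its endpoint occurs earlier in the list. By (P1), the first $x$ slots have at most $rx/8$ repeats. Summation by parts shows that the repeats have total weight at most $rU_i/8$.

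A private child of an unplanted slot is not alive. By (P3), the edges into gates that are not alive therefore have total weight at least $3rU_i/4$. Every edge into such a gate $g$ comes from an unplanted slot. Hence $r|\inn(g)|$ is at least the weight of the edges into $g$, minus twice the weight of the repeats among them. Summing over these gates gives $\sum_g|\inn(g)|\ge U_i/2$, so
\[
U_i\le2(E_{i-1}+\rho).
\]
If $k$ does not divide $i$, no tree has its root in layer $i$. Every planted slot of that layer is then owned by an alive gate, so $E_i\le U_i$. Thus the hypothesis $E_{(j-1)k}=O(\rho)$ implies $U_i=O(\rho)$ for all $(j-1)k<i\le jk$.

\emph{Step 2: blocked slots carry little weight.}
Call a gate of layer $(j-1)k$ \emph{blocked} if it is not touched. Such a gate has $\out(g)=0$. Proceed upwards through the layers $(j-1)k<i\le jk$. Call a planted slot blocked if it has a blocked private child, and call a gate blocked if all of its planted slots are blocked. Let $V_i$ be the sum of $|h'_\alpha|$ over the blocked slots of layer $i$. Let $G_i$ be the sum of $|\out(g)|$ over its blocked gates.

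Assign to each blocked slot $\alpha$ a blocked private child $g$. These children are distinct. All edges into $g$, apart from the one from $\alpha$, come from unplanted slots. So $|h'_\alpha|$ is at most $r|\inn(g)|$ plus the weight of those edges. It follows that
\[
G_{(j-1)k}=0,\qquad V_i\le r(G_{i-1}+\rho+U_i),\qquad G_i\le V_i+U_i .
\]
By Step 1, $V_{jk}=O(\rho)$.

\emph{Step 3: the remaining slots are blocked.}
Let $\alpha$ be a planted slot of layer $jk$ whose gate is not alive. Only roots of trees in $Y_j$ use it. Suppose that $\alpha$ is not blocked. Then none of its private children is blocked. From any one of them, descend by repeatedly choosing a planted slot that is not blocked and then a private child of that slot. By (P3) this is possible, and it ends at a touched gate of layer $(j-1)k$.

Some current tree uses the last slot of this path. Each gate of the path is private to the slot above it, so this tree follows the whole path, up to and including $\alpha$. Thus, for at least $3r/4\ge2m^2$ indices $l$, some tree with root slot $\alpha$ has its $l$th branch pass through a touched gate of layer $(j-1)k$. By (P4) there are fewer than $2m$ such trees. One of them is exposed, which is a contradiction.

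Every slot owned by a gate of layer $jk$ that is not alive is therefore unplanted or blocked. Hence $E_{jk}\le U_{jk}+V_{jk}=O(\rho)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sparse}}\label{sec:finish}

By Lemmas~\ref{lem:circuit}, \ref{lem:sparse} and~\ref{lem:hidden}, the hypotheses of Lemma~\ref{lem:flow} hold with probability $1-o(1)$. Let $h'$ be the restriction of $h$ to $\cE$. Then $\|\Gamma^\top(h-h')\|_1\le2\|h-h'\|_1\le2/N$. There are at most $N$ gates, so \eqref{eq:bessel} and Cauchy--Schwarz give
\begin{equation}\label{eq:final}
\E\big(f_\mem(\xi)-v_{g^\star}\big)^2\ge(1-o(1))\,\frac{(c_0-2/N)^2}{N}=\Omega(1/N).
\end{equation}
None of our estimates depends on the learner, on $t$, or on the size of the derivatives of $f_\mem$. A bounded measurable function can be approximated, in $L^2$ of any finite Borel measure, by smooth compactly supported functions with the same bound. There are finitely many states. Hence \eqref{eq:final} holds for all measurable $f_\mem$ with $|f_\mem|\le\log N$.

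Now condition the distribution on two events: $Y_D$ contains a tree rooted at $g^\star$, and $|v_g|\le\log N$ for all gates and rounds. They fail with negligible probability. Given any learner for the conditioned distribution, extend it arbitrarily to other inputs, and fix its random string. Clipping $f_\mem$ to $[-\log N,\log N]$ cannot increase its loss under the conditioned distribution. After clipping, the conditioning changes the expected loss by a negligible amount. By \eqref{eq:final}, every learner has $\E(\hat z_t-z_t)^2=\Omega(N^{-9})$.

It remains to exhibit $\theta$. Take a tree of $Y_D$ rooted at $g^\star$. Its leaves are alive in every round. For a node $o$ of this tree, let $\alpha(o)$ be the slot that it uses, or the single slot of its gate if $o$ is a leaf. Substituting the slot equations from the root downwards gives
\[
v_{g^\star}=\sum_o r^{-\operatorname{depth}(o)}\,e_{\alpha(o)}
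\]
in every round. By \eqref{eq:sample}, $N^{-4}e_\alpha$ is a fixed combination of four features, with coefficients $(-a_\alpha,1)$. So $z$ is a fixed linear function of $\xi$, with at most $s=8r^{kD}$ nonzero coefficients and $\ell_1$ norm at most $4(kD+1)$.

All features lie in $[-4,4]$. Divide the features by $4$ and the labels by $16(kD+1)$. This gives property (a). The loss changes by a constant factor, so it is at least $N^{-10}$ for large $N$, which is property (b). \qed

\end{document}
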